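# Self-Scaling Variable Metric Algorithms: A Sharp One-Step Bound for Nonquadratic Functions and a Converse for Quadratics

Claude

*Autonomous unpublished manuscript*

Oren and Luenberger gave conditions under which a variable metric update does not increase the condition number $\kappa$ of the preconditioned Hessian of a quadratic function. We determine what replaces this guarantee when the function is not quadratic. Let $\chi\ge1$ measure the disagreement between a step of positive curvature and a positive definite reference Hessian. The quadratic theorem yields the bound $\chi^2\kappa$ on the new condition number. In three or more variables we find the least bound that a positive definite secant update can guarantee. It equals $\chi^{1/2}\kappa$ whenever $\kappa\ge\chi^{1/2}\min(\chi,3)$, and the self-dual formula of Oren and Spedicato is the only such update that satisfies it for every reference Hessian.

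For quadratic functions we characterize all self-scaling updates, with any number of stored steps and with or without a secant equation. Necessity is proved when the dimension exceeds by at least two that of the subspace determined by the data. With one stored step and at least four variables, the self-scaling secant updates are exactly those of Oren.

## 1. Introduction

A variable metric algorithm minimizes a function $f$ of $n\ge2$ variables by moving along $-Dg$, where $g$ is the gradient and $D$ is a positive definite estimate of the inverse Hessian. A step $p$ produces a change $q$ in the gradient, after which $D$ is replaced by a new matrix $X$. We assume $p'q>0$ and divide both vectors by $(p'q)^{1/2}$, so that $p'q=1$. Positive definite matrices are always taken to be symmetric. A positive definite $X$ with $Xq=p$ is called a *secant update*.

Put $h=q'Dq$ and $b=p'D^{-1}p$. Oren and Luenberger [13] studied the family

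$$X=\gamma\left(D-\frac{Dqq'D}{h}+\theta vv'\right)+pp',\qquad v=h^{1/2}\left(p-\frac{Dq}{h}\right).\tag{1}$$

They judged $D$ by the ratio $\kappa(DH)$ of the extreme eigenvalues of $DH$, where $H$ is the Hessian. This ratio bounds the single-step convergence rate. Building on Fletcher [5], they proved that if $q=Hp$ and

$$0\le\theta\le1,\qquad \lambda_{\min}(DH)\le1/\gamma\le\lambda_{\max}(DH),\tag{2}$$

then $X$ is positive definite and

$$\kappa(XH)\le\kappa(DH).\tag{3}$$

They also showed by example that the restriction on $\theta$ cannot be dropped. Oren [12] supplied the computable range $1/h\le\gamma\le b$.

Later work has followed several lines. Davidon [3], Oren and Spedicato [14], and Dennis and Wolkowicz [4] selected updates by the conditioning of $X$ relative to $D$. One outcome was the *self-dual* update $D^*$ of [14], which is (1) with

$$\gamma=(b/h)^{1/2},\qquad \theta=1/\bigl(1+(bh)^{1/2}\bigr).\tag{4}$$

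Nocedal and Yuan [11] and Al-Baali [1] proved convergence theorems on convex functions. Schnabel [16] studied updates satisfying several secant equations, and Gratton, Sartenaer and Tshimanga [7] proved eigenvalue interlacing for the block BFGS formula. Forsgren and Odland [6] characterized the updates that generate conjugate gradient directions. Self-scaling formulae are now also used on strongly nonquadratic problems in scientific machine learning [17].

To our knowledge, two questions about (3) have remained open.

1. What is the correct form of (3) when $q\ne Hp$? The usual device, employed for example in [15], is to pass through the Hessian averaged over the step. Applied to (3), it gives $\kappa(XH)\le\chi^2\kappa(DH)$, with $\chi$ as defined in §2.
2. Which matrices $X$, inside or outside the family (1), can be guaranteed from the observed data to satisfy (3)?

Theorem 3 answers the first question for secant updates with $n\ge3$. It gives the best possible bound for all values of $\kappa(DH)$ and $\chi$. Above an explicit threshold on $\kappa(DH)$, the factor $\chi^2$ becomes $\chi^{1/2}$. The formula (4) is not new, and the case $\kappa(DH)=1$ of the bound is the optimal conditioning property of [14]. The general bound, its optimality and the uniqueness statement are the contributions here.

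Theorem 4 answers the second question for any number of stored steps, provided two dimensions remain outside the subspace determined by the data.

## 2. Self-Scaling on Nonquadratic Functions

We write $A\le B$ when $B-A$ is positive semidefinite, and $\|\cdot\|$ denotes the spectral norm. For a nonsingular symmetric matrix $Y$ we put $\kappa(Y)=\|Y\|\,\|Y^{-1}\|$.

A change of variables $x\to Tx$ replaces $p,q,D,X,H^{-1}$ by $Tp,\ (T')^{-1}q,\ TDT',\ TXT',\ TH^{-1}T'$. It preserves (1), (4) and $\kappa(XH)$, as well as the quantity $\chi$ below. We may therefore take $H=I$ or $D=I$ when convenient.

Let $H$ be any positive definite matrix, for instance the Hessian at the minimum or at the new iterate. Define the *discrepancy* $\chi=\chi(H)\ge1$ by

$$\frac{(\chi+1)^2}{4\chi}=(p'Hp)(q'H^{-1}q).\tag{5}$$

By the Schwarz inequality, the right side is at least one, and $\chi=1$ exactly when $q$ is a multiple of $Hp$.

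Suppose that $\bar H$ is positive definite and $\bar Hp=q$, as holds for the averaged Hessian of a strongly convex function. Take $H=I$ and apply the Kantorovich inequality [8] to the matrix $\bar H$ and the unit vector $\bar H^{1/2}p$. This gives

$$\chi(H)\le\kappa(H^{-1}\bar H).\tag{6}$$

Some such $\bar H$ gives equality; this is the case $D=H^{-1}$ of Theorem 3(a). If $X$ satisfies (3) with that $\bar H$ in place of $H$, as Oren's updates do, then

$$\kappa(XH)\le\chi\,\kappa(X\bar H)\le\chi\,\kappa(D\bar H)\le\chi^2\kappa(DH).\tag{7}$$

**EXAMPLE 1.** Let $n\ge3$ and $D=I$, and let $p,q$ span a plane $W$. Write $\chi=\chi(I)$ and $\tau=bh=(\chi+1)^2/(4\chi)$. Take the customary factor $\gamma=1/h$ in (1). Then $X/\gamma$ is the identity on $W^\perp$. In the orthonormal basis $q/|q|,\ v/|v|$ of $W$ it is

$$\begin{pmatrix}1&(\tau-1)^{1/2}\\(\tau-1)^{1/2}&\tau+\theta(\tau-1)\end{pmatrix}.$$

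For the scaled DFP formula, $\theta=0$, the determinant is one, so $\kappa(X)\ge\tau^2\ge\chi^2/16$. Thus the exponent in (7) cannot be lowered for Oren's class as a whole.

For the scaled BFGS formula, $\theta=1$, the larger eigenvalue is $(\chi+1)/2$. For $\kappa\ge1$, the matrix $H=I_W\oplus\kappa^{-1}I$ has $\kappa(DH)=\kappa$ and $\chi(H)=\chi$, and it gives $\kappa(XH)\ge\kappa(\chi+1)/2$.

The lower bounds in this paper are stated for matrices $H$, but every $H$ arises from a function. Given $\bar H$ as above, let $\eta$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put

$$f(x)=\tfrac12x'\bigl[H+\eta(\varepsilon\log|x|)(\bar H-H)\bigr]x.$$

The Hessian differs from the bracketed matrix by $O(\varepsilon)$, uniformly in $x$. For small $\varepsilon>0$, therefore, $f$ is smooth and strongly convex, with Hessian $H$ at its minimum. A step $p$ taken outside the unit ball produces the gradient change $q$.

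## 3. The Self-Dual Updating Formula

Our analysis rests on an indefinite matrix that differs by rank one from both $D$ and a multiple of $D^*$. Set

$$a=(h/b)^{1/2},\quad z=Dq+ap,\quad Y=D-\frac{2zz'}{z'D^{-1}z},\quad M=aD^*,\quad S=I-2pq'.\tag{8}$$

**LEMMA 1.** *With the notation (8):*

(a) $M=Y+2app'$, $\;Y=SM=MS'$, *and* $Yq=-ap$.

(b) $YD^{-1}Y=D$.

(c) $\kappa(H^{1/2}YH^{1/2})\le\kappa(DH)$ *for every positive definite* $H$.

**PROOF.** (a) We have $z'D^{-1}z=2(h+a)$, and (4) reads $\gamma=1/a$, $\theta=a/(h+a)$. Expansion shows that both $M$ and $Y+2app'$ equal

$$D-\frac{Dqq'D+a(pq'D+Dqp')}{h+a}+\frac{a(2h+a)}{h+a}\,pp'.$$

The other identities follow from $Mq=ap$.

(b) The matrix $D^{-1/2}YD^{-1/2}$ is a reflection, so its square is $I$.

(c) The same observation gives $-D\le Y\le D$ and $-D^{-1}\le Y^{-1}\le D^{-1}$. With $H=I$, these imply $\|Y\|\le\|D\|$ and $\|Y^{-1}\|\le\|D^{-1}\|$. ∎

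The first consequence is that $D^*$ is a minimax choice for each individual set of data.

**THEOREM 1.** *Let $H$ be positive definite and put $H^\dagger=(YHY)^{-1}$. Then $\kappa(DH^\dagger)=\kappa(DH)$ and $\chi(H^\dagger)=\chi(H)$, and every secant update $X$ satisfies*

$$\kappa(XH)\,\kappa(XH^\dagger)\ge\kappa(D^*H)^2.\tag{9}$$

*Hence $D^*$ minimizes, among secant updates, the supremum of $\kappa(XH)$ over any nonempty set of matrices $H$ defined by conditions on $\kappa(DH)$ and $\chi(H)$.*

**PROOF.** For positive definite $Z$, the matrix $ZH^\dagger$ is similar to the inverse of $H(YZ^{-1}Y)$. Therefore

$$\kappa(ZH^\dagger)=\kappa\bigl((YZ^{-1}Y)H\bigr).$$

With $Z=D$, Lemma 1(b) gives the first assertion. From $Yq=-ap$ we obtain $p'H^\dagger p=a^{-2}q'H^{-1}q$ and $q'(H^\dagger)^{-1}q=a^2p'Hp$. This gives the second.

Since $X^{-1}p=q$, we have $S'X^{-1}S=X^{-1}$. By Lemma 1(a), the matrix $N=YX^{-1}Y$ therefore equals $MX^{-1}M$. (In the language of [2], $M$ is the geometric mean of $X$ and $N$.) Take $H=I$. Then

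$$M^2/\lambda_{\max}(X)\le N\le M^2/\lambda_{\min}(X).$$

The left inequality bounds $\lambda_{\max}(N)$ from below, and the right one bounds $\lambda_{\min}(N)$ from above. Together they give $\kappa(N)\ge\kappa(M)^2/\kappa(X)$, which is (9).

Finally, a set of the stated kind contains $H^\dagger$ whenever it contains $H$. ∎

## 4. Eigenvalue Structure of the Self-Dual Formula

We first define the function that will turn out to be the exact bound. For $\kappa,\chi\ge1$ put

$$u=\tfrac12\log\kappa,\qquad\delta=\tfrac14\log\chi,\qquad c=\cosh2\delta,$$

so that $c^2=(\chi+1)^2/(4\chi)$. For $0\le t\le\min(u,\delta)$ write $d=u-t$ and

$$\Omega(t)=\sinh d\,\sinh2t+\bigl(c^2+\sinh^2d\,\cosh^22t\bigr)^{1/2}.$$

Define $F=F(\kappa,\chi)\ge1$ by

$$\cosh\bigl(\tfrac12\log F\bigr)=\max_{0\le t\le\min(u,\delta)}\Omega(t).\tag{10}$$

Since $c\ge\cosh2t$, the addition formula for $\cosh(d+2t)$ gives

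$$\Omega(t)\ge\cosh(u+t),\qquad\text{with equality if }t=\delta.\tag{11}$$

We shall also use the function

$$\begin{aligned}\phi(w,t)&=(\cosh w+e^{-2t}\sinh d)(\cosh w-e^{2t}\sinh d)\\&=(\cosh w-\sinh d\,\sinh2t)^2-\sinh^2d\,\cosh^22t.\end{aligned}\tag{12}$$

It equals $c^2$ when $\cosh w=\Omega(t)$.

**PROPOSITION 1.** *The function $F$ is nondecreasing in each argument, with $F(\kappa,1)=\kappa$ and $F(1,\chi)=\chi$. Moreover,*

$$F(\kappa,\chi)=\chi^{1/2}\kappa\qquad\text{if }\kappa\ge\chi^{1/2}\min(\chi,3).\tag{13}$$

*Consequently $F(\kappa,\chi)\le\max\{\chi^{1/2}\kappa,\ \chi\min(\chi,3)\}$ for all $\kappa,\chi\ge1$.*

**PROOF.** Increasing $u$ or $\delta$ decreases neither $\Omega(t)$ nor the range of $t$, so $F$ is nondecreasing. If $\chi=1$ or $\kappa=1$, only $t=0$ is allowed, and the stated values follow.

For (13) we may assume $\delta>0$. The hypothesis says that $u-\delta\ge\min(2\delta,\tfrac12\log3)$. Put $w=u+\delta$, so that $\phi(w,\delta)=c^2$ by (11). For $0\le t\le\delta$ we have $d>0$, $w\ge d+2t$, and

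$$-\frac{\partial\phi}{\partial t}=2\cosh w\,\sinh d\left[2\cosh2t-\coth d\,\sinh2t-\frac{\cosh d}{\cosh w}\right].$$

There are two cases.

(a) If $u-\delta\ge2\delta$, then $d\ge2t$. Hence $\coth d\,\sinh2t\le\cosh2t$, and the bracket is nonnegative.

(b) If $u-\delta\ge\frac12\log3$, then $\coth d\le2$, so the first two terms of the bracket total at least $2e^{-2t}$. Also $\cosh w\ge\cosh d\,\cosh2t\ge\frac12e^{2t}\cosh d$. The bracket is again nonnegative.

Thus $\phi(w,t)\ge c^2$ on $[0,\delta]$. Since $\cosh w>\sinh d\,\sinh2t$, this means $\Omega(t)\le\cosh w$, with equality at $t=\delta$. Hence $F=e^{2w}=\chi^{1/2}\kappa$. The last assertion follows by monotonicity. ∎

We need the interlacing theorem and its converse [8, §4.3].

**LEMMA 2.** *Let the real symmetric matrix $Y$ have eigenvalues $\eta_1\le\dots\le\eta_n$. The numbers $\mu_1\le\dots\le\mu_n$ are the eigenvalues of $Y+rr'$ for some real vector $r$ if and only if $\eta_1\le\mu_1\le\eta_2\le\dots\le\eta_n\le\mu_n$.*

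Interlacing is also the tool of [13]. Here we combine it with one determinant identity and two trace identities.

**THEOREM 2.** *Let $M$ be positive definite, $r'M^{-1}r=1$, and $Y=M-2rr'$. Define $\chi\ge1$ by $(\chi+1)^2/(4\chi)=|r|^2|M^{-1}r|^2$. Then*

$$\kappa(M)\le F(\kappa(Y),\chi).$$

**PROOF.** We have $\det Y=-\det M$ and $Y^{-1}=M^{-1}-2(M^{-1}r)(M^{-1}r)'$. Hence

$$\operatorname{tr}(M-Y)\,\operatorname{tr}(M^{-1}-Y^{-1})=4c^2.\tag{14}$$

The hypotheses and conclusion are unchanged if $M$ and $Y$ are multiplied by a positive constant, or if both are inverted.

Let $\mu_j$ and $\eta_j$ be the eigenvalues of $M$ and $Y$, in increasing order. By Lemma 2, $\eta_2,\dots,\eta_n$ are positive. The determinant identity then gives $\eta_1=-\nu$, where

$$\nu=\mu_1\prod_{j\ge2}\frac{\mu_j}{\eta_j}=\mu_n\prod_{j\ge2}\frac{\mu_{j-1}}{\eta_j}.\tag{15}$$

It follows that every $|\eta_j|$ lies in $[\mu_1,\mu_n]$.

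Write $\kappa(Y)=e^{2u}$ and $\kappa(M)=e^{2w}$. We may assume $w>u$, since $F(\kappa,\chi)\ge\kappa$. Scale so that the largest and smallest of the $|\eta_j|$ are $L=e^u$ and $1/L$. Invert if necessary so that $\rho=(\mu_1\mu_n)^{1/2}\ge1$. Then

$$\mu_1=\rho e^{-w}\le1/L,\qquad \mu_n=\rho e^{w}\ge L.$$

In particular $\rho\le e^{w-u}$.

*Step 1: elimination of the interior eigenvalues.* The intervals $[\eta_j,\mu_j]$, $j\ge2$, have disjoint interiors. Their union is $J\cup[L,\mu_n]$ for some $J\subset[1/L,L]$. Choose $\xi\in[1/L,L]$ so that $J_0=[1/L,\xi]$ satisfies

$$\int_{J_0}\frac{ds}{s}=\int_J\frac{ds}{s}.$$

By (15), $\nu=\mu_1(\mu_n/L)(\xi L)=\rho^2\xi$. Since $\nu\le L$ and $\xi\ge1/L$, we have $\rho\le L$.

If $\psi$ is increasing, then $(1_J-1_{J_0})(\psi-\psi(\xi))\ge0$ pointwise. Hence $\int_J\psi\,ds/s\ge\int_{J_0}\psi\,ds/s$. Taking $\psi(s)=s$ and $\psi(s)=-1/s$ gives

$$\int_Jds\ge\xi-1/L,\qquad\int_J\frac{ds}{s^2}\le L-1/\xi.$$

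Therefore

$$\begin{aligned}\operatorname{tr}(M-Y)&\ge\nu+\mu_1+(\mu_n-L)+(\xi-1/L),\\ \operatorname{tr}(M^{-1}-Y^{-1})&\ge1/\nu+1/\mu_n+(1/\mu_1-L)+(1/\xi-1/L).\end{aligned}$$

Both right sides are positive. Introduce

$$\zeta=\nu/\rho,\quad\alpha=2\cosh w,\quad\beta=2\cosh u,\quad\sigma=\rho+1/\rho,\quad e_1=\alpha\rho-\beta,\quad e_2=\alpha/\rho-\beta.$$

The right sides are then $\sigma\zeta+e_1$ and $\sigma/\zeta+e_2$. Also $\zeta\le L/\rho$ and $e_1>0$. By (14),

$$G(\rho,\zeta):=(\sigma\zeta+e_1)(\sigma/\zeta+e_2)\le4c^2.\tag{16}$$

*Step 2: reduction to $\zeta=L/\rho$.* Keep $u$ and $w$ fixed, and regard $\sigma,e_1,e_2$ as functions of $\rho$. We claim that some $\bar\rho$ with $1\le\bar\rho\le\min(L,e^{w-u})$ satisfies

$$G(\bar\rho,L/\bar\rho)\le G(\rho,\zeta).$$

Note that $G=\sigma^2+e_1e_2+\sigma(e_1/\zeta+e_2\zeta)$. If $L^2e_2\le\rho^2e_1$, this is nonincreasing in $\zeta$ on $(0,L/\rho]$, and we take $\bar\rho=\rho$.

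Otherwise increase $\rho$ to the first value $\bar\rho$ at which $L^2e_2=\rho^2e_1$. Such a value exists because $e_2$ eventually becomes negative. Throughout the interval traversed, $0<e_2\le e_1$. At its end this gives $\bar\rho\le L$ and $\bar\rho<\alpha/\beta\le e^{w-u}$. On the same interval,

$$\min_{\zeta>0}G=\bigl[\sigma+(e_1e_2)^{1/2}\bigr]^2,\qquad e_1e_2=\alpha^2+\beta^2-\alpha\beta\sigma.$$

The derivative of the bracket with respect to $\sigma$ is $1-\alpha\beta/\bigl(2(e_1e_2)^{1/2}\bigr)$. This is negative, because $e_1e_2<\alpha^2$ and $\beta\ge2$. Since $\sigma$ increases with $\rho$, the minimum decreases along the interval. At $\bar\rho$ it is attained at $\zeta=(e_1/e_2)^{1/2}=L/\bar\rho$. This proves the claim.

*Step 3: evaluation.* Put $\bar\rho=e^t$ and $d=u-t$, so that $0\le t\le u$ and $w\ge d+2t$. The two factors of $G(\bar\rho,L/\bar\rho)$ are

$$2e^{t}(\cosh w+e^{-2t}\sinh d)\quad\text{and}\quad2e^{-t}(\cosh w-e^{2t}\sinh d).\tag{17}$$

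By (12) and (16), $\phi(w,t)\le c^2$.

From $w\ge d+2t$ we get $\cosh w-\sinh d\,\sinh2t\ge\cosh d\,\cosh2t$, and hence $\phi(w,t)\ge\cosh^22t$. Thus $t\le\delta$, and $t$ is admissible in (10). Finally, $\phi(w,t)\le c^2$ gives $\cosh w\le\Omega(t)$. ∎

## 5. The Sharp Bound and Its Implications for Scaling

We can now extend (3) beyond quadratic functions.

**THEOREM 3.** *Let $F$ be defined by (10).*

(a) *For all data $(D,p,q)$ and every positive definite $H$, with $\kappa=\kappa(DH)$ and $\chi=\chi(H)$,*

$$\kappa(D^*H)\le F(\kappa,\chi)\le\max\{\chi^{1/2}\kappa,\ \chi\min(\chi,3)\}.\tag{18}$$

(b) *Let $n\ge3$ and $\kappa,\chi\ge1$. There are data $(D,p,q)$ such that, for every secant update $X$, some positive definite $H$ satisfies*

$$\kappa(DH)=\kappa,\qquad\chi(H)=\chi,\qquad\kappa(XH)\ge F(\kappa,\chi).$$

(c) *Let $n\ge3$ and let the data be arbitrary. If a secant update $X$ satisfies $\kappa(XH)\le F(\kappa(DH),\chi(H))$ for every positive definite $H$, then $X=D^*$.*

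**PROOF.** (a) Take $H=I$. By Lemma 1(a), Theorem 2 applies with $r=a^{1/2}p$ and $M^{-1}r=a^{-1/2}q$, and its $\chi$ agrees with (5). Lemma 1(c) and Proposition 1 complete the argument.

(b) First let $n=3$. Let $t$ attain the maximum in (10), and put $w=\frac12\log F$. Then $w\ge u+t$ by (11). Set

$$Y=\operatorname{diag}(-e^u,e^{-u},e^u),\qquad D=\operatorname{diag}(e^u,e^{-u},e^u).$$

By Lemma 2 there is a vector $p$ for which $M=Y+2pp'$ has eigenvalues

$$e^{t-w},\qquad e^{u-2t},\qquad e^{t+w}.$$

Since $\det Y=-\det M$, we have $p'M^{-1}p=1$. Put $q=M^{-1}p$, so that $p'q=1$ and $Yq=-p$.

The numbers $2|p|^2=\operatorname{tr}(M-Y)$ and $2|q|^2=\operatorname{tr}(M^{-1}-Y^{-1})$ are the two expressions in (17). Hence $|p|^2|q|^2=\phi(w,t)=c^2$, that is, $\chi(I)=\chi$. Clearly $\kappa(D)=\kappa$.

Next, $b=q'YD^{-1}Yq=h$, so $a=1$ in (8). The nonzero vector $z=Dq+p=(D-Y)q$ lies along the first axis. The matrix $Y$ defined by (8) is therefore the present $Y$, and Lemma 1(a) gives $D^*=M$. Thus $\kappa(D^*)=e^{2w}=F$.

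For $n>3$, append an identity block to $D$ and zeros to $p$ and $q$. None of the three numbers $\kappa(D)$, $\chi(I)$, $\kappa(D^*)$ changes. By Theorem 1, for each secant update $X$, either $H=I$ or $H=I^\dagger$ has the required properties.

(c) Take $D=I$, and put $W=\operatorname{span}(p,q)$, $\tau=bh$ and $\chi=\chi(I)$. Let $X_1,X_2$ be the diagonal blocks of $X$ for the decomposition $W\oplus W^\perp$, and let $B_1,B_2$ be those of $X^{-1}$. By the Schur complement formula, $B_j\ge X_j^{-1}$, with equality only if $X$ is block diagonal.

We first show that $\kappa(X_1)\ge\chi$, and that equality determines $X_1$. Since $X_1q=p$, this is clear when $W$ is a line, for then $\chi=1$. Otherwise, in the basis of Example 1,

$$X_1=\frac1h\begin{pmatrix}1&(\tau-1)^{1/2}\\(\tau-1)^{1/2}&\tau-1+\omega\end{pmatrix}\qquad\text{for some }\omega>0.$$

Then

$$\frac{(\kappa(X_1)+1)^2}{4\kappa(X_1)}=\frac{(\operatorname{tr}X_1)^2}{4\det X_1}=\frac{(\tau+\omega)^2}{4\omega}\ge\tau,$$

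with equality only for $\omega=\tau$.

Now let $H=I_W\oplus sI$. Then $\chi(H)=\chi$ and $\kappa(DH)=\max(s,1/s)$. Bounding the norms of $H^{1/2}XH^{1/2}$ and its inverse by those of their diagonal blocks gives

$$\kappa(XH)\ge s\|X_2\|\,\|B_1\|,\qquad\kappa(XH)\ge s^{-1}\|X_1\|\,\|B_2\|.$$

Choose $s$ first large and then small. The hypothesis and (13) yield

$$\|X_2\|\,\|B_1\|\le\chi^{1/2},\qquad\|X_1\|\,\|B_2\|\le\chi^{1/2}.\tag{19}$$

The product of the left sides is at least $\kappa(X_1)\kappa(X_2)\ge\chi$. Hence equality holds throughout.

It follows that $X_1$ is determined, that $X_2=\gamma I$ for some $\gamma$, and that $\|B_2\|=1/\gamma$. Thus $B_2=X_2^{-1}$, and $X$ is block diagonal. Equality in (19) gives $\gamma=\|X_1\|\chi^{-1/2}$. So at most one matrix has the stated property, and by (a) it is $D^*$. ∎

When $q=Hp$ we have $\chi=1$, and (18) reduces to (3). On a quadratic, that inequality holds equally for all of Oren's updates. Its sharp extension selects a single one of them. The selection costs little, since a step $p=-\alpha Dg$ gives $D^{-1}p=-\alpha g$ without a matrix inversion.

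**EXAMPLE 2.** Consider a perturbed quadratic of the kind tested in [13],

$$f(x)=\tfrac12x'Hx+\tfrac14\omega(x'Hx)^2,\qquad\omega\ge0.$$

Its Hessian is $sH+2\omega Hxx'H$, where $s=1+\omega x'Hx$. This lies between $sH$ and $3sH$. Averaging over a step and using (6), we find $\chi(H)\le3$, whatever the step and the value of $\omega$.

Write $\kappa_i=\kappa(D_iH)$ for the successive approximations $D_i$. The estimate (7) gives $\kappa_{i+1}\le9\kappa_i$. With the self-dual formula, Theorem 3 gives $\kappa_{i+1}\le\max(\sqrt3\,\kappa_i,\ 9)$.

## 6. Necessary and Sufficient Conditions for Self-Scaling

We return to quadratic functions and let the update use $k$ independent steps. Let the columns of $P$ be the steps and those of $Q$ the gradient changes. Then $P'Q$ is positive definite. Multiplying both matrices on the right by $(P'Q)^{-1/2}$, we may assume $P'Q=I$.

Let $\mathcal H$ be the set of positive definite $H$ with $HP=Q$. Call $X$ *self-scaling* if it is positive definite and satisfies (3) for every $H\in\mathcal H$. No formula or secant equation is assumed.

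Let $W$ be the span of the columns of $P$ and $DQ$, and let $m=\dim W$. For orthogonal $k\times k$ matrices $U$ define

$$S_U=I+P(U-I)Q',\qquad D_U=S_UDS_U'.$$

Take as a basis the columns of $P$, followed by a basis of the null space of $Q'$. In these *standard coordinates*,

$$P=Q=\begin{pmatrix}I\\0\end{pmatrix},\qquad S_U=U\oplus I,\qquad D=\begin{pmatrix}A&E'\\E&C\end{pmatrix},$$

and $\mathcal H$ consists of the matrices $I\oplus T$ with $T$ positive definite. Here $A=Q'DQ$. The diagonal blocks of $D^{-1}$ are $B=P'D^{-1}P$ and $(C-EA^{-1}E')^{-1}$.

The proof of the next lemma uses extremal extensions in the manner of Krein [9], together with the duality argument for the trust region problem [10].

**LEMMA 3.** *Let $X$ be positive definite.*

(a) *$\lambda_{\max}(XH)\le\lambda_{\max}(DH)$ for all $H\in\mathcal H$ if and only if $y'Xy\le\max_Uy'D_Uy$ for all $y$.*

(b) *$\lambda_{\min}(XH)\ge\lambda_{\min}(DH)$ for all $H\in\mathcal H$ if and only if $y'X^{-1}y\le\max_Uy'D_U^{-1}y$ for all $y$.*

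**PROOF.** In standard coordinates $\mathcal H$ is closed under inversion and $S_U$ is orthogonal. Hence (b) is (a) applied to $X^{-1}$ and $D^{-1}$.

For the "if" part of (a), let $\lambda=\lambda_{\max}(DH)$, so that $D\le\lambda H^{-1}$. Since $S_UH^{-1}S_U'=H^{-1}$, we have $D_U\le\lambda H^{-1}$ for every $U$. Therefore $X\le\lambda H^{-1}$.

For the converse, let $\lambda>\|A\|$ and put

$$N_\lambda=\lambda I\oplus\bigl(C+E(\lambda I-A)^{-1}E'\bigr).$$

Then $N_\lambda\ge D$, and $N_\lambda=\lambda H^{-1}$ for some $H\in\mathcal H$. The hypothesis gives $X\le N_\lambda$.

Fix $y=(y_1,y_2)$ and put $r_\lambda=(\lambda I-A)^{-1}E'y_2$. Any vector $\tilde y=(r,y_2)$ with $|r|=|y_1|$ equals $S_U'y$ for some $U$, and

$$y'N_\lambda y-\tilde y'D\tilde y=(r-r_\lambda)'(\lambda I-A)(r-r_\lambda).\tag{20}$$

It suffices to make the right side arbitrarily small. If $y_1=0$, let $\lambda\to\infty$. If $|r_\lambda|=|y_1|$ for some $\lambda$, take $r=r_\lambda$.

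In the remaining case $|r_\lambda|<|y_1|$ for all $\lambda>\|A\|$, because $r_\lambda$ is continuous and tends to zero as $\lambda\to\infty$. Let $e$ be a unit eigenvector of $A$ for the eigenvalue $\|A\|$, and choose $r=r_\lambda+se$ of length $|y_1|$. Then $|s|\le2|y_1|$. The right side of (20) is $s^2(\lambda-\|A\|)$, which tends to zero as $\lambda\downarrow\|A\|$. ∎

**THEOREM 4.** *A positive definite matrix $X$ is self-scaling if, for some $\gamma>0$ and all $y$,*

$$y'Xy\le\gamma\max_Uy'D_Uy,\qquad y'X^{-1}y\le\gamma^{-1}\max_Uy'D_U^{-1}y.\tag{21}$$

*Conversely, let $X$ be self-scaling.*

(a) *If $n\ge m+2$, the range of $X-\gamma D$ lies in $W$ for some $\gamma>0$.*

(b) *If $n\ge m+1$ and the range of $X-\gamma D$ lies in $W$, then (21) holds with this $\gamma$.*

*In particular, (21) is necessary and sufficient when $n\ge m+2$.*

**PROOF.** Sufficiency is Lemma 3 applied to $X/\gamma$.

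For the converse, change variables in the second block of the standard coordinates so that $C=I$ and the range of $E$ is spanned by the first $m-k$ axes of that block. Then $W$ is spanned by the first $m$ axes, and $D=D_1\oplus I_{n-m}$. The range condition now says that $X=X_1\oplus\gamma I$.

(a) Let $x,y$ be orthonormal vectors in the span of the last $n-m$ axes. Choose an interval $[\ell,L]$ of positive numbers containing the spectrum of $D_1$. Take $H=I_m\oplus T$ with $Hx=Lx$, $Hy=\ell y$, and the spectrum of $T$ in $[\ell,L]$. Then $\kappa(DH)=L/\ell$. The Rayleigh quotient $z'Xz/z'H^{-1}z$ gives

$$\lambda_{\max}(XH)\ge L\,x'Xx,\qquad\lambda_{\min}(XH)\le\ell\,y'Xy.\tag{22}$$

By (3), $x'Xx\le y'Xy$. Exchanging the roles of $x$ and $y$ gives equality, and (3) then forces equality in (22).

Thus $x$ maximizes the quotient, so $Xx$ is a multiple of $H^{-1}x$, and hence of $x$. Every nonzero vector in the span of the last $n-m$ axes is therefore an eigenvector of $X$. This gives $X=X_1\oplus\gamma I$.

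(b) Divide $X$ by $\gamma$, so that $X=X_1\oplus I$. Let $H_1$ be any positive definite $m\times m$ matrix of the form $I_k\oplus T_1$, and let $\ell,L$ be the extreme eigenvalues of $D_1H_1$.

For $H=H_1\oplus\ell I$ we have $\kappa(DH)=L/\ell$, while $XH$ has the eigenvalue $\ell$. Hence (3) gives $\lambda_{\max}(X_1H_1)\le L$. In the same way, $H=H_1\oplus LI$ gives $\lambda_{\min}(X_1H_1)\ge\ell$.

Lemma 3, applied in dimension $m$, proves (21) for $X_1$ and $D_1$. The remaining coordinates contribute equally to both sides of each inequality. ∎

The condition on the dimension is mild in an actual iteration. Suppose each step lies along $D_ig_i$ and each update has the form in (a). By induction, after $k$ steps $W\subset D_0\operatorname{span}(g_0,\dots,g_k)$. Hence $n\ge m+2$ during the first $n-3$ steps, even if all of them are stored.

We now make (21) explicit in three situations.

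**COROLLARY 1.** *Let $n\ge m+2$ and put $V=(P-DQA^{-1})A^{1/2}$. The self-scaling matrices with $XQ=P$ are exactly*

$$X=\gamma\bigl(D-DQA^{-1}Q'D+V\Theta V'\bigr)+PP',\qquad0\le\Theta\le I,\quad\frac1{\|A\|}\le\gamma\le\|B\|,\tag{23}$$

*where $\Theta$ is symmetric. For $k=1$ and $n\ge4$ they are exactly the matrices (1) with $0\le\theta\le1$ and $1/h\le\gamma\le b$.*

**PROOF.** In standard coordinates, $XQ=P$ means $X=I\oplus\gamma Z$. Taking $y_2=0$ and then $y_1=0$, the first inequality of (21) requires $1\le\gamma\|A\|$ and $Z\le C$.

These conditions also suffice for that inequality. Indeed, we may rotate $y_1$ to a leading eigenvector of $A$, with the sign that makes the cross term nonnegative. This gives

$$\max_Uy'D_Uy\ge\|A\|\,|y_1|^2+y_2'Cy_2.$$

In the same way, the second inequality of (21) is equivalent to $\gamma\le\|B\|$ and $Z\ge C-EA^{-1}E'$.

Finally, $VV'=0\oplus EA^{-1}E'$ and $D-DQA^{-1}Q'D=0\oplus(C-EA^{-1}E')$. The symmetric matrices between $0$ and $VV'$ are exactly the $V\Theta V'$ with $0\le\Theta\le I$. This gives (23). ∎

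The next corollary is a converse to (2). It determines how far earlier steps enlarge the admissible range of parameters in (1).

**COROLLARY 2.** *Let $p=Pe$ and $q=Qe$ for a unit vector $e$. Suppose that $n\ge m+1$, that $Dq$ is not in the range of $P$, and that $D^{-1}p$ is not in the range of $Q$. Then the matrix (1), with $\gamma>0$, is self-scaling if and only if*

$$0\le\theta\le1,\qquad1/\|A\|\le\gamma\le\|B\|.$$

**PROOF.** For $H\in\mathcal H$, in standard coordinates, $A$ and $B$ are the leading blocks of $H^{1/2}DH^{1/2}$ and its inverse. The stated conditions therefore imply (2), and sufficiency follows from [13].

Conversely, Theorem 4(b) gives (21). Putting $y=q$ in the first inequality and $y=p$ in the second yields the bounds on $\gamma$.

Choose $y$ with $P'y=0$ and $q'Dy\ne0$. Then $S_U'y=y$, and the first inequality becomes $-(1-\theta)(q'Dy)^2/h\le0$. Hence $\theta\le1$.

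Next choose $y$ with $Q'y=0$ and $p'D^{-1}y\ne0$. The second inequality becomes $y'X^{-1}y\le y'D^{-1}y/\gamma$. Write $X=X_0+\gamma\theta vv'$, where

$$X_0^{-1}=\gamma^{-1}(I-qp')D^{-1}(I-pq')+qq'.$$

Since $q'y=q'v=0$, we have

$$y'X_0^{-1}y=y'D^{-1}y/\gamma,\qquad v'X_0^{-1}y=h^{1/2}p'D^{-1}y/\gamma\ne0.$$

If $\theta<0$, the Sherman–Morrison formula and the positive definiteness of $X$ give $y'X^{-1}y>y'X_0^{-1}y$, a contradiction. ∎

Lastly we drop the secant equation.

**COROLLARY 3.** *Let $k=1$ and $n\ge4$, and put $\tilde D=SDS'$ with $S=I-2pq'$. A positive definite $X$ is self-scaling if and only if, for some $\gamma>0$ and $s,t\in[0,1]$,*

$$\bigl[(1-t)D^{-1}+t\tilde D^{-1}\bigr]^{-1}\le X/\gamma\le(1-s)D+s\tilde D.\tag{24}$$

*In that case, for every $H\in\mathcal H$ and every unitarily invariant norm $N$, the matrices $R=H^{1/2}DH^{1/2}$ and $R_+=H^{1/2}XH^{1/2}$ satisfy*

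$$N(R_+)\,N(R_+^{-1})\le N(R)\,N(R^{-1}).$$

**PROOF.** Here $m\le2$, and the only matrices $D_U$ are $D$ and $\tilde D$. Yuan's lemma [18] states that the maximum of two real quadratic forms is everywhere nonnegative if and only if some convex combination of them is positive semidefinite. It turns (21) into (24).

Since $H^{1/2}SH^{-1/2}$ is orthogonal, $H^{1/2}\tilde DH^{1/2}$ is orthogonally similar to $R$. The norm $N$ is convex, and monotone on positive semidefinite matrices. Hence (24) gives $N(R_+)\le\gamma N(R)$ and $N(R_+^{-1})\le\gamma^{-1}N(R^{-1})$. ∎

## 7. Conclusion

With one stored step and at least four variables, Oren's class contains every secant update that is self-scaling on quadratics. Off quadratics, its members behave differently. For $n\ge3$ the best possible one-step bound for a secant update is $F(\kappa,\chi)$, which is $\chi^{1/2}\kappa$ above the threshold in (13), and only the self-dual formula satisfies it for all reference Hessians.

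These results concern the conditioning produced by a single update, and they do not compare total iteration counts. We have not determined the sharp bound over several nonquadratic steps, nor the full set of self-scaling matrices when $n<m+2$.
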